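# A short proof of the error estimate for boundary concentrated finite elements in optimal boundary control

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a Neumann boundary control problem for an elliptic equation with analytic data on a polygon, discretized by boundary concentrated finite elements with a sufficiently large slope of the polynomial degrees. Beuchler, Pechstein and Wachsmuth showed that the control error is $\mathcal O(h^\delta)=\mathcal O(N^{-\delta})$ if the optimal state and the adjoint state belong to $H^{1+\delta}(\Omega)$, $0<\delta<1$. Here $h$ is the boundary mesh size and $N$ the number of unknowns. We give a short proof of this theorem, valid for $0<\delta\le 1$, which includes the underlying $hp$-approximation result. The approximating function is an explicit combination of hat functions and Taylor polynomials. Neither weighted regularity theory nor $hp$-interpolation theory is used.

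**Keywords:** optimal boundary control, boundary concentrated finite elements, a priori error estimates, Bernstein–Taylor polynomials

## 1 Introduction

Let $\Omega\subset\mathbb R^2$ be a polygon whose boundary is divided into $\Gamma_1$ and $\Gamma_2$. We study the problem of minimizing

$$J(y,u)=\frac12\int_{\Gamma_2}(y-y_d)^2\,dS+\frac\alpha2\int_{\Gamma_2}u^2\,dS\tag{1.1}$$

among all states $y$ and controls $u$ with

$$-\nabla\cdot(D\nabla y)+cy=f\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma_1,\qquad D\frac{\partial y}{\partial n}=u\ \text{ on }\Gamma_2,\tag{1.2}$$

and

$$u_a\le u\le u_b\quad\text{a.e. on }\Gamma_2.\tag{1.3}$$

The functions $D,c,f$ are analytic on $\bar\Omega$. Section 2.1 lists the remaining assumptions.

For linear elements on quasi-uniform meshes and $H^2$-regular problems, Casas and Mateos [5] and Hinze and Matthes [12] obtained control errors of order $h^{3/2}$, that is, $N^{-3/4}$. The boundary concentrated finite element method (BC-FEM) of Khoromskij and Melenk [14] uses large elements of high degree away from the boundary and needs only $N=\mathcal O(h^{-1})$ unknowns. Beuchler, Pechstein and Wachsmuth combined it with the variational discretization of Hinze [11]. Their main result [4, Theorem 3.10] is

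$$\sqrt\alpha\,\|u^*-u_h^*\|_{L_2(\Gamma_2)}+\|y^*-y_h^*\|_{L_2(\Gamma_2)}\le Ch^\delta,\tag{1.4}$$

provided that the optimal state and the adjoint state lie in $H^{1+\delta}(\Omega)$, $0<\delta<1$, and that the slope of the degree vector is large enough. Distributed observation was treated later in [3].

The proof in [4] reduces (1.4) to the $H^1$-approximation theorem [14, Theorem 2.13], and that theorem contains the difficulty. Its proof first places the solution in a countably normed weighted space, by means of interior estimates for derivatives of all orders. It then uses polynomial approximation theory on the reference triangle, together with polynomial liftings that restore continuity between elements of different degree.

We prove (1.4), including the approximation theorem, by three elementary steps.

1. One contraction argument on a disc bounds all derivatives of the solution at once. There is no induction over the order of differentiation.
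2. Taylor polynomials of degree $m$ are averaged with the weights obtained by expanding $1=(\sum_z\varphi_z)^n$, where $\varphi_z$ are the hat functions. The result is continuous by construction. For $n$ a large multiple of $m$, its error on interior elements decays like $e^{-m}$.
3. Different degrees are joined by one more multiplication with the hat functions. No edge corrections are needed.

Each device has a history. Proving analyticity by successive approximation on small discs goes back to Picard [18] and Bernstein [1]. Bernstein polynomials with Taylor polynomials in place of point values were introduced by Kirov [15]; see Duman [6] for several variables. We estimate them in the manner of Bernstein's probabilistic proof of the Weierstrass theorem [2]. The third step is the partition of unity method of Melenk and Babuška [17], used for variable degree in [16]. Our contribution is to combine these devices, with the Taylor order proportional to the Bernstein degree, into a direct proof for the BC-FEM. The final passage to the control problem is the argument of [4, 11, 12], which we repeat in a few lines.

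Section 2 states the problem and its optimality conditions. Section 3 contains the discretization and the proof of the main result, Theorem 3.8. Section 4 closes with some comments.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(\Gamma_2)$, and $|\nabla^kv|$ for the norm of the $k$-th derivative as a multilinear form.

## 2 Model Problem and Optimality Conditions

### 2.1 Model problem

Let $\Omega$ be a bounded polygonal Lipschitz domain, and let $\partial\Omega$ be the disjoint union of $\Gamma_1$ and $\Gamma_2$, both of positive length.

**Assumption 2.1.** *The real functions $D,c,f$ are analytic on $\bar\Omega$, that is, in a neighborhood of it. They satisfy $D\ge D_0>0$ and $c\ge0$ on $\bar\Omega$.*

**Assumption 2.2.** *The parameter $\alpha$ is positive, $y_d,u_a,u_b\in L_2(\Gamma_2)$, and $u_a\le u_b$ a.e.*

Both assumptions are in force throughout. Let $U_{ad}$ be the set of all $u\in L_2(\Gamma_2)$ with (1.3), and let $V=\{v\in H^1(\Omega):v=0\text{ on }\Gamma_1\}$. The symmetric form

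$$a(y,v)=\int_\Omega (D\,\nabla y\cdot\nabla v+c\,yv)\,dx$$

is bounded and coercive on $V$. For a closed subspace $X\subset V$, problem $(P_X)$ is to minimize $J(y,u)$ over $X\times U_{ad}$ subject to

$$a(y,v)=\int_\Omega fv\,dx+\langle u,v\rangle\qquad\forall v\in X.\tag{2.1}$$

### 2.2 Existence of solutions and optimality conditions

The following standard lemma covers both the continuous and the discrete problem.

**Lemma 2.3.** *Problem $(P_X)$ has a unique solution $(y,u)$. If the adjoint state $p\in X$ is defined by*

$$a(v,p)=\langle y-y_d,v\rangle\qquad\forall v\in X,\tag{2.2}$$

*then*

$$\langle\alpha u+p,w-u\rangle\ge0\qquad\forall w\in U_{ad}.\tag{2.3}$$

*Proof.* By the Lax–Milgram lemma, $y$ is a continuous affine function of $u$. Thus $J$ is a continuous, strongly convex function of $u$, and it has a unique minimizer in the nonempty closed convex set $U_{ad}$. If $y_w$ is the state of $w\in U_{ad}$, the derivative at the minimizer in the direction $w-u$ is

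$$\alpha\langle u,w-u\rangle+\langle y-y_d,y_w-y\rangle\ge0.$$

The second term equals $a(y_w-y,p)=\langle w-u,p\rangle$. $\square$

For $X=V$ we denote the resulting triple by $(y^*,u^*,p^*)$.

## 3 Discretization, error estimates

### 3.1 Boundary concentrated finite elements

Let $\mathcal T$ be a conforming, $\gamma$-shape-regular triangulation of $\Omega$ into closed triangles $K$ of diameter $h_K$. As usual, $\bar\Gamma_1$ is a union of edges. We call $K$ *interior* if $K\cap\partial\Omega=\emptyset$, and we set $d(x)=\operatorname{dist}(x,\partial\Omega)$. The next definition is that of [4, 14], with fixed positive constants $c_1,\dots,c_4$.

**Definition 3.1.** *The mesh is* geometric with boundary mesh size $h$ *if*

$$c_1\inf_Kd\le h_K\le c_2\sup_Kd\ \text{ for interior }K,\qquad h\le h_K\le c_2h\ \text{ for all other }K.$$

*Integers $p_K\ge1$ form a* linear degree vector with slope $\sigma>0$ *if*

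$$1+\sigma c_3\log\frac{h_K}h\le p_K\le1+\sigma c_4\log\frac{h_K}h.\tag{3.1}$$

*For such a mesh and degree vector, the BC-FEM space is*

$$V_h=\{v\in V: v|_K\text{ is a polynomial of degree at most }p_K\text{ for all }K\in\mathcal T\}.$$

Functions in $V_h$ are continuous, so the minimum rule for edge degrees in [4] holds automatically. Note that (3.1) implies $h_K\ge h$. We put $N=\dim V_h$ and write $(y_h^*,u_h^*,p_h^*)$ for the triple of Lemma 2.3 with $X=V_h$.

Fix $\delta\in(0,1]$. Up to the end of Section 3.3, $C$ denotes constants that depend only on $\Omega,D,c,f,\delta,\gamma$ and $c_1,\dots,c_4$.

Let $\varphi_z$ be the hat function of the vertex $z$, boundary vertices included. Then

$$\varphi_z\ge0,\qquad\sum_z\varphi_z(x)=1,\qquad\sum_z\varphi_z(x)\,z=x.\tag{3.2}$$

By shape regularity, $h_K^2\le C|K|$ and $|\nabla\varphi_z|\le C/h_K$ on $K$. Moreover, $K$ meets at most $C$ elements, and their diameters are comparable to $h_K$. Let $\omega_K$ be the interior of their union. There is $\kappa=\kappa(\gamma)>0$ such that

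$$B(x,\kappa h_K)\subset\omega_K\qquad\text{if $K$ is interior and }x\in K.\tag{3.3}$$

Indeed, the sum of the three hat functions of $K$, extended by zero to $\mathbb R^2$, equals $1$ on $K$, vanishes outside $\omega_K$, and has Lipschitz constant at most $C/h_K$.

We use the norm $\|v\|_{H^{1+\delta}(\omega)}^2=\|v\|_{H^1(\omega)}^2+|v|_{1+\delta,\omega}^2$, where $|v|_{2,\omega}$ is the $H^2$-seminorm and

$$|v|_{1+\delta,\omega}^2=\int_\omega\int_\omega\frac{|\nabla v(x)-\nabla v(x')|^2}{|x-x'|^{2+2\delta}}\,dx\,dx'\qquad(\delta<1).$$

On an element we abbreviate $\|v\|_K=h_K^{-1}\|v\|_{L_2(K)}+\|\nabla v\|_{L_2(K)}$. We shall need three textbook facts.

**(F1) Sobolev spaces on the unit disc $B$** [7, 10]. The space $H^{1+\delta}(B)$ embeds into $C(\bar B)$ and has a bounded trace in $H^{1/2+\delta}(\partial B)$. Multiplication by $F\in C^2(\bar B)$ acts on it with norm at most $C\|F\|_{C^2(\bar B)}$. If $v$ and $\nabla v$ have mean zero, then $\|v\|_{H^{1+\delta}(B)}\le C|v|_{1+\delta,B}$.

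**(F2) Linear interpolation** [7]. Every $v\in H^{1+\delta}(\Omega)$ is continuous on $\bar\Omega$, and $Iv=\sum_zv(z)\varphi_z$ satisfies $\|v-Iv\|_K\le Ch_K^\delta|v|_{1+\delta,K}$.

**(F3) Hoeffding's inequality** [13]. Let $S$ be a sum of at most $n$ independent real random variables, each with mean zero and modulus at most $b$. Then $\mathbb P(|S|\ge s)\le2\exp(-s^2/(2nb^2))$ for $s>0$.

### 3.2 Interior derivative bounds

Identify $\mathbb R^2$ with $\mathbb C$. Let $\mathcal W$ be the space of real-valued functions on $\bar B$ of the form

$$w(\zeta)=\sum_{j,k\ge0}w_{jk}\,\zeta^j\bar\zeta^k,\qquad\|w\|_{\mathcal W}=\sum_{j,k}|w_{jk}|<\infty.$$

This is a Banach algebra whose elements are smooth in $B$. Since each monomial is a product of linear forms of norm one,

$$\|w\|_{L_\infty(B)}\le\|w\|_{\mathcal W},\qquad|\nabla^kw(0)|\le k!\,\|w\|_{\mathcal W}.\tag{3.4}$$

**Lemma 3.2.** *Let $q,g\in\mathcal W$ with $\|q\|_{\mathcal W}\le1$. If $w\in H^{1+\delta}(B)$ solves $\Delta w=qw+g$ in $B$, then $w\in\mathcal W$ and*

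$$\|w\|_{\mathcal W}\le C\|w\|_{H^{1+\delta}(B)}+\|g\|_{\mathcal W}.$$

*Proof.* Put $e_l=\zeta^l$ and $e_{-l}=\bar\zeta^l$ for $l\ge0$. Let $b_l$, $l\in\mathbb Z$, be the Fourier coefficients of $w|_{\partial B}$. By the Cauchy–Schwarz inequality and (F1), the harmonic extension $H=\sum_lb_le_l$ satisfies

$$\|H\|_{\mathcal W}=\sum_l|b_l|\le C\Big(\sum_l(1+|l|)^{1+2\delta}|b_l|^2\Big)^{1/2}\le C\|w\|_{H^{1+\delta}(B)}.$$

The formula

$$G(\zeta^j\bar\zeta^k)=\frac{\zeta^{j+1}\bar\zeta^{k+1}-e_{j-k}}{4(j+1)(k+1)}$$

commutes with conjugation and defines a linear operator on $\mathcal W$ of norm at most $1/2$. We have $\Delta Gv=v$ in $B$ and $Gv=0$ on $\partial B$. Hence the contraction $v\mapsto H+G(qv+g)$ has a fixed point $\tilde w\in\mathcal W$, and $\|\tilde w\|_{\mathcal W}\le2\|H\|_{\mathcal W}+\|g\|_{\mathcal W}$.

The difference $v=w-\tilde w$ is continuous on $\bar B$, vanishes on $\partial B$, and solves $\Delta v=qv$. Let $\mu=\max|v|$. Since $|q|\le1$, the functions $\pm v+\mu(|\zeta|^2-1)/4$ are subharmonic. They vanish on $\partial B$, so the maximum principle gives $\mu\le\mu/4$. Thus $w=\tilde w$. $\square$

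From here to the end of Section 3.3, $y$ is any function with

$$y\in V\cap H^{1+\delta}(\Omega),\qquad-\nabla\cdot(D\nabla y)+cy=f\ \text{ in }\Omega.\tag{3.5}$$

We set $M_K=\|y\|_{H^{1+\delta}(\omega_K)}+h_K$. The patches $\omega_K$ have bounded overlap and $\sum_Kh_K^2\le C$, so

$$\sum_KM_K^2\le C\big(\|y\|_{H^{1+\delta}(\Omega)}+1\big)^2.\tag{3.6}$$

**Lemma 3.3.** *There is $A\ge1$, depending only on $\Omega,D,c,f,\gamma$, such that $y$ is smooth near every interior element $K$ and*

$$|\nabla^ky|\le Ch_K^\delta M_K\,k!\,(A/h_K)^k\quad\text{on }K,\qquad k\ge2.$$

*Proof.* We remove the first order term from the equation and rescale. For any affine function $\ell$, the function $w=D^{1/2}(y-\ell)$ solves $\Delta w=qw+g$ with

$$q=D^{-1/2}\Delta (D^{1/2})+c/D,\qquad g=D^{-1/2}(c\ell-\nabla D\cdot\nabla\ell-f).$$

Fix $x_0\in K$, let $r=h_K/A$, and write $\hat F(\zeta)=F(x_0+r\zeta)$.

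If $F$ is analytic on $\bar\Omega$, then by compactness its Taylor coefficients grow at most geometrically, uniformly in the center. The two real coordinate functions have norm one in $\mathcal W$. Hence $\|\hat F\|_{\mathcal W}$ is bounded uniformly in $x_0$ for all sufficiently small $r$. We apply this to $D^{\pm1/2},\partial_1D,\partial_2D,c,f,q$. As $h_K\le\operatorname{diam}\Omega$, we can fix $A$ so large that these bounds hold and that

$$r\le1,\qquad\|r^2\hat q\|_{\mathcal W}\le1,\qquad B_r:=B(x_0,r)\subset\omega_K.$$

The last condition uses (3.3).

Choose $\ell$ such that $\ell(x_0)$ and $\nabla\ell$ are the means of $y$ and $\nabla y$ over $B_r$. Then $|\ell(x_0)|+|\nabla\ell|\le Cr^{-1}\|y\|_{H^1(B_r)}$, and therefore

$$\|r^2\hat g\|_{\mathcal W}\le C\big(r\|y\|_{H^1(B_r)}+r^2\big)\le Cr^\delta M_K.$$

By (F1) and scaling,

$$\|\hat w\|_{H^{1+\delta}(B)}\le C|\hat y|_{1+\delta,B}=Cr^\delta|y|_{1+\delta,B_r}\le Cr^\delta M_K.$$

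Lemma 3.2, applied to $\Delta\hat w=r^2\hat q\hat w+r^2\hat g$, now gives

$$\|\hat y-\hat\ell\|_{\mathcal W}=\|\hat D^{-1/2}\hat w\|_{\mathcal W}\le Cr^\delta M_K.$$

For $k\ge2$ we have $\nabla^k(\hat y-\hat\ell)(0)=r^k\nabla^ky(x_0)$, so the claim follows from (3.4). $\square$

### 3.3 An explicit approximation

Lemma 3.3 guarantees convergence of a Taylor series only up to the distance $h_K/A$, so a single Taylor polynomial need not approximate $y$ on all of $K$. We therefore average over many centers $\xi$, with polynomial weights that concentrate near the evaluation point.

Set $L=\lceil288A^2\log(4A)\rceil$. For $m\ge1$ let $n=Lm$, and let $T_\xi$ be the Taylor polynomial of $y$ of degree $m$ at $\xi$. Define

$$Q_m(x)=\sum_{z_1,\dots,z_n}\varphi_{z_1}(x)\cdots\varphi_{z_n}(x)\,T_\xi(x),\qquad\xi=\frac{z_1+\dots+z_n}n.\tag{3.7}$$

The sum runs over all $n$-tuples of vertices, repetitions allowed, that lie in a common interior element. Each term is continuous on $\bar\Omega$. Thus $Q_m$ is a continuous piecewise polynomial of degree at most $(L+1)m$. We also put $Q_0=Iy$.

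**Lemma 3.4.** *If $K$ is interior or $m=0$, then*

$$\|y-Q_m\|_K\le Ce^{-m}h_K^\delta M_K.$$

*Proof.* The case $m=0$ is (F2). Let $m\ge1$, let $K$ be interior, and fix $x\in K$. Only tuples of vertices of $K$ contribute to (3.7) on $K$. Their weights sum to one and their centers $\xi$ lie in $K$. With $\rho_\xi=y-T_\xi$, and using that $\xi$ is symmetric in the $z_i$, we obtain on $K$

$$\begin{aligned}y-Q_m&=\sum\varphi_{z_1}\cdots\varphi_{z_n}\,\rho_\xi,\\ \nabla(y-Q_m)&=\sum\varphi_{z_2}\cdots\varphi_{z_n}\big(n\rho_\xi\nabla\varphi_{z_1}+\varphi_{z_1}\nabla\rho_\xi\big).\end{aligned}$$

Put $E=h_K^\delta M_K$, $r=h_K/A$ and $t=|x-\xi|/r$, so that $t\le A$. Taylor's formula and Lemma 3.3 with $k=m+1$ give

$$|\rho_\xi(x)|\le CEt^{m+1},\qquad r|\nabla\rho_\xi(x)|\le CE(m+1)t^m.$$

Since $m\le n$, it follows that

$$|(y-Q_m)(x)|+h_K|\nabla(y-Q_m)(x)|\le CEn\max_{z_1}\sum_{z_2,\dots,z_n}\varphi_{z_2}(x)\cdots\varphi_{z_n}(x)\,t^m.\tag{3.8}$$

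Fix $z_1$. The last sum is the expectation $\mathbb E\,t^m$ when $z_2,\dots,z_n$ are drawn independently, the vertex $z$ having probability $\varphi_z(x)$. Write

$$n(\xi-x)=(z_1-x)+S,\qquad S=\sum_{i=2}^n(z_i-x).$$

The terms of $S$ have length at most $h_K$, and they have mean zero by (3.2). Because $n\ge8A$, we have $|z_1-x|\le nr/8$. So $t\le1/4$ whenever both coordinates of $S$ have modulus at most $nr/12$. By (F3), this condition fails with probability at most $4\exp(-n/(288A^2))$, which is at most $4(4A)^{-m}$ by the choice of $L$. Hence

$$\mathbb E\,t^m\le4^{-m}+A^m\cdot4(4A)^{-m}=5\cdot4^{-m}.$$

The right-hand side of (3.8) is therefore at most $CEm4^{-m}\le CEe^{-m}$. Squaring, integrating over $K$ and using $|K|\le h_K^2$ completes the proof. $\square$

We can now prove the approximation property of Khoromskij and Melenk [14].

**Theorem 3.5.** *Let $\Lambda=L+2$, and let the slope satisfy $\sigma c_3\ge\Lambda$. For every $y$ with (3.5) there is $v_h\in V_h$ such that*

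$$\|y-v_h\|_{H^1(\Omega)}\le Ch^\delta\big(\|y\|_{H^{1+\delta}(\Omega)}+1\big).$$

*Proof.* If all elements containing the vertex $z$ are interior, let $m_z=\min_{K\ni z}\lfloor p_K/\Lambda\rfloor$. Otherwise let $m_z=0$. Define

$$v_h=\sum_z\varphi_zQ_{m_z}=Iy+\sum_{z:\,m_z\ge1}\varphi_z\,(Q_{m_z}-Iy).\tag{3.9}$$

Clearly $Iy\in V_h$. Each term of the last sum is continuous and vanishes on $\partial\Omega$. It has degree at most $(L+1)m_z+1\le\Lambda m_z\le p_K$ on every $K\ni z$, and it is zero on all other elements. Thus $v_h\in V_h$.

Next we check that

$$e^{-m_z}\le Ch/h_K\qquad\text{for every vertex $z$ of }K.\tag{3.10}$$

If $z$ belongs to an element that meets $\partial\Omega$, then $h_K\le Ch$ and (3.10) follows. Otherwise, by (3.1), some $K'\ni z$ satisfies

$$m_z\ge p_{K'}/\Lambda-1\ge\log(h_{K'}/h)-1,$$

and $h_K\le Ch_{K'}$. This proves (3.10).

As $e^{-m_z}\le e^{-\delta m_z}$, the product rule, Lemma 3.4 and (3.10) give

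$$\|y-v_h\|_{H^1(K)}=\Big\|\sum_{z\in K}\varphi_z(y-Q_{m_z})\Big\|_{H^1(K)}\le C\sum_{z\in K}\|y-Q_{m_z}\|_K\le Ch^\delta M_K.$$

It remains to square, sum over $K$, and apply (3.6). $\square$

### 3.4 Error estimates for the optimal control problem

Let $R:V\to V_h$ be the Ritz projection, defined by $a(v-Rv,v_h)=0$ for all $v_h\in V_h$. The next inequality is [4, Theorem 3.9], whose idea comes from [11, 12].

**Lemma 3.6.** *The continuous and discrete solutions satisfy*

$$\alpha\|u^*-u_h^*\|^2+\|y^*-y_h^*\|^2\le\alpha^{-1}\|p^*-Rp^*\|^2+\|y^*-Ry^*\|^2.$$

*Proof.* Test (2.3) for $X=V$ with $u_h^*$, test it for $X=V_h$ with $u^*$, and add. This gives

$$\alpha\|u^*-u_h^*\|^2\le\langle u_h^*-u^*,p^*-p_h^*\rangle.$$

Subtracting the two state equations (2.1), and then the two adjoint equations (2.2), we find

$$\langle u_h^*-u^*,Rp^*-p_h^*\rangle=a(y_h^*-Ry^*,Rp^*-p_h^*)=\langle y^*-y_h^*,y_h^*-Ry^*\rangle.$$

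Together these relations yield

$$\alpha\|u^*-u_h^*\|^2+\|y^*-y_h^*\|^2\le\langle u_h^*-u^*,p^*-Rp^*\rangle+\langle y^*-y_h^*,y^*-Ry^*\rangle,$$

and the Cauchy–Schwarz inequality gives the claim. $\square$

To express the error in terms of $N$, we need the upper bound from [14, Proposition 2.7].

**Lemma 3.7.** *We have $N\le C/h$, where $C$ may also depend on $\sigma$.*

*Proof.* Definition 3.1 gives $p_K^2\le C(h_K/h)^{1/2}$, and $h+d\le Ch_K$ on $K$. Therefore

$$N\le3\sum_Kp_K^2\le Ch^{-1/2}\sum_K|K|\,h_K^{-3/2}\le Ch^{-1/2}\int_\Omega(h+d)^{-3/2}\,dx\le\frac Ch.$$

In the last step, the points nearest to a given side of $\Omega$ contribute at most $C\int_0^\infty(h+s)^{-3/2}\,ds=2Ch^{-1/2}$ to the integral. $\square$

The main result follows.

**Theorem 3.8.** *Let Assumptions 2.1 and 2.2 hold, and let $y^*,p^*\in H^{1+\delta}(\Omega)$ for some $\delta\in(0,1]$. There is $\sigma_0$, depending only on $\Omega,D,c,f,\gamma,c_3$, with the following property. For every geometric mesh with boundary mesh size $h$ and every linear degree vector with slope $\sigma\ge\sigma_0$,*

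$$\sqrt\alpha\,\|u^*-u_h^*\|_{L_2(\Gamma_2)}+\|y^*-y_h^*\|_{L_2(\Gamma_2)}\le Ch^\delta\le C'N^{-\delta},$$

*where $C$ and $C'$ are independent of $h$.*

*Proof.* The state $y^*$ satisfies (3.5), and $p^*$ satisfies (3.5) with $f=0$. Let $\sigma_0$ be the larger of the two corresponding values of $\Lambda/c_3$. For $v\in\{y^*,p^*\}$, the trace inequality, Céa's lemma and Theorem 3.5 give

$$\|v-Rv\|\le C\inf_{v_h\in V_h}\|v-v_h\|_{H^1(\Omega)}\le Ch^\delta\big(\|v\|_{H^{1+\delta}(\Omega)}+1\big).$$

Now apply Lemmas 3.6 and 3.7. $\square$

**Remark 3.9.** Theorem 3.8 contains [4, Theorem 3.10]. The requirement of a sufficiently large slope is not repeated in that statement, but it enters there through [4, Theorem 3.6 and Corollary 3.7]. The present version also admits $\delta=1$, which gives the rate $N^{-1}$ when $y^*,p^*\in H^2(\Omega)$.

## 4 Conclusions and Generalizations

The estimate (1.4) has been derived from the contraction in Lemma 3.2 and the two formulas (3.7) and (3.9). The only interpolation estimate taken from the literature is the one for linear elements. The function (3.9) serves only as a comparison function in Céa's lemma, so the numerical method is unchanged. We have not tried to make $\sigma_0$ small, and our value should not be read as a recommendation for computations.

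Theorem 3.5 uses neither the cost functional nor the boundary condition on $\Gamma_2$. It therefore applies equally to solutions of Robin problems that satisfy (3.5). Sharper estimates in weaker norms call for duality arguments; for the BC-FEM we refer to [3, 8, 9].
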